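# Statistical Inference for the Performative Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference under performativity has so far targeted the stable point or the optimum of a fitted parametric model. We study the optimal policy itself. A policy-maker logs $N$ individuals under adaptively chosen policies and learns the outcomes of only $n$ of them. When the policy reaches the outcome only through logged variables, we determine the minimax rate for the performative optimum up to constants. The baseline population and the outcome mechanism are arbitrary, and the risk need not be convex. Unlabeled data change the rate: for a three times differentiable response, the error falls from $n^{-1/3}$ to $n^{-1/2}$. We find the exact order of $N$ at which root-$n$ inference becomes possible, and show that it jumps by a factor of $n$ at the Donsker boundary. Above this threshold we prove a central limit theorem with an estimable covariance. If the policy may also act directly on the outcome, no amount of unlabeled data improves the rate.

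## 1 Introduction

A deployed policy changes the population on which it is judged. Following [2], let $\mathcal D(\theta)$ be the law of $z=(x,y)$ under the policy $\theta$. The policy-maker wants the minimizer $\theta_{\rm PO}$ of
$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}\,\ell(z;\theta).$$

Li, Li, Zhong, Lei and Deng [1] developed inference for repeated risk minimization and its limit, the stable point. They use that point as a proxy for $\theta_{\rm PO}$, which is hard to reach without strong distributional assumptions. The proxy can be poor [3], and a confidence region for it need not contain the best policy.

Two tools appear in [1] for separate purposes. Policy perturbation estimates the policy score $s_\theta$, the $\theta$-gradient of the log-density of $\mathcal D(\theta)$, in order to compute a covariance. Prediction-powered inference (PPI) reduces that covariance by a constant factor. Our starting point is that the same score determines the optimum, because
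$$\nabla\mathrm{PR}(\theta)=\mathbb E_{\mathcal D(\theta)}\big[\nabla_\theta\ell+\ell\,s_\theta\big].\tag{1}$$
If the policy affects $y$ only through $x$, then $s_\theta$ is a function of $x$ alone. Unlabeled data can then bear the cost of differentiating an unknown distribution map. We determine exactly how far this goes.

**Our contributions.**

(1). We obtain the minimax rate for $\theta_{\rm PO}$ in terms of $n$, $N$, the annotator's error and the complexity of the response (Theorem 3.3). There are no logarithmic gaps, and the lower bounds allow adaptive deployment. For example, take a response that is three times differentiable in $\theta$, belongs as a function of $x$ to a class with entropy $\delta^{-\gamma}$, and comes with an annotator of unknown quality. Labels alone give the rate $n^{-1/3}$. Root-$n$ inference is possible exactly under the following conditions.

| Response class | Individuals needed |
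|---|---|
| Worst class with $\gamma<2$ | $N\gtrsim n^{3/2}$ |
| Hölder ball with $\gamma\ge2$ | $N\gtrsim n^{(1+\gamma)/2}$ |
| Worst class with $\gamma>2$ | $N\gtrsim n^{(3+\gamma)/2}$ |

(2). Above the threshold, we construct asymptotically exact confidence ellipsoids for $\theta_{\rm PO}$ (Theorem 4.2). They are valid for any annotator and efficient for a perfect one.

(3). We show that the restriction on how the policy acts cannot be dropped. Without it, even a nearly perfect annotator and unlimited unlabeled data leave the rate unchanged (Proposition 3.5).

### 1.1 Related Work

**Performative prediction.** Methods for finding $\theta_{\rm PO}$ use a model of the distribution map [3, 4, 5], bandit exploration [6], or the assumption that only outcomes respond [7]. Formula (1) is used in [4] for parametric families. The labels-only rate is the classical rate of derivative-free stochastic optimization [8].

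**Prediction-powered inference.** PPI [12, 13] reduces variance in problems that already have a root-$n$ rate. Our mediation condition is the surrogacy condition of [14, 15]. Averaging a policy weight given a mediator is used for off-policy evaluation in [16], and [17] uses surrogates to reduce the variance of dose-response estimates.

**Inference in performativity.** The results of [1, 9, 10] concern iterates and stable points. The closest work on optima is [11], which proves a central limit theorem for the optimum of a fitted parametric distribution map. That target can differ from $\theta_{\rm PO}$ under misspecification. To our knowledge, neither the minimax rate with scarce labels nor root-$n$ inference for $\theta_{\rm PO}$ under a nonparametric feature response was known.

**Functional estimation.** Our estimators draw on undersmoothing [18], minimax balancing [19] and multiaccuracy [20]. Describing a black-box predictor only by its error follows [22]. The lower bounds use sign mixtures as in [21] and soft covering [23].

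## 2 Background

**Sampling.** Policies lie in $\Theta=\mathcal B(0,3)\subset\mathbb R^d$, with $d$ fixed. At most $N$ individuals arrive in sequence. For each one, a procedure uses earlier data and its own randomness to choose a policy $\theta$ and to decide whether to survey that individual. A fresh pair $(x,y)\sim\mathcal D(\theta)$ is then drawn. The procedure sees $x$, and sees $y$ only if it chose to survey. At most $n\le N$ individuals may be surveyed. The case $N=n$ is the labels-only problem.

**Annotator.** We are given a predicted loss $f(x;\theta)$. It may be $\ell(x,\hat y(x);\theta)$ for a black-box predictor $\hat y$, an average of the loss over a predictive distribution, or zero. The residual is $r=\ell-f$, and $\bar r(x;\theta)=\mathbb E[r(x,Y;\theta)\mid x]$.

**Notation.** We write $\mathcal B(c,\rho)$ for a closed Euclidean ball and $\partial_j$ for $\partial/\partial\theta_j$. The covering number in the supremum norm is $\mathsf N(\delta,\cdot)$. Constants, including those hidden in $\lesssim$, depend only on $d$ and on the parameters $q,L,\gamma,k,\beta$ below. Throughout, $n$ exceeds such a constant.

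## 3 Minimax Rates under Performativity

Fix an integer $q\ge2$, a constant $L\ge10$ and an error level $a\in[n^{-1/2},1]$.

**Assumption 3.1.**

(a). (*Mediation*) $\mathcal D(\theta)(dx,dy)=P_\theta(dx)K(dy\mid x)$, where $K$ does not depend on $\theta$.

(b). (*Smoothness in the policy*) The ratio $p_\theta=dP_\theta/dP_0$ exists and is at least $1/L$. Its $\theta$-partials of orders $0,\dots,q$ are continuous and bounded by $L$. The same holds for those of $\ell$ and $f$ of orders $0,\dots,3$.

(c). (*Nondegenerate optimum*) We have $\|\theta_{\rm PO}\|\le1$, and $\nabla^2\mathrm{PR}\succeq I_d/L$ on $\mathcal B(\theta_{\rm PO},1/L)$. For all $\theta\in\Theta$,
$$\mathrm{PR}(\theta)-\mathrm{PR}(\theta_{\rm PO})\ge\|\theta-\theta_{\rm PO}\|^2/(2L).$$

(d). (*Annotator error*) $\|\bar r(\cdot\,;\theta)\|_{L^2(P_0)}\le2La$ for all $\theta$.

Both $P_0$ and $K$ are unknown, and neither needs any smoothness. Condition (d) is vacuous for $a=1$.

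In (a), $x$ contains everything that is logged. The condition covers selection into a program on logged traits, real changes in traits that determine the outcome, and logged randomized decisions that affect the outcome. It generally excludes pure gaming, where recorded traits change but outcomes do not.

**Assumption 3.2.** All the functions $p_\theta$ and $\partial_jp_\theta$ belong to a known class $\mathcal G$ of one of two types.

(E). (*Entropy*) $\log\mathsf N(\delta,\mathcal G)\le L\delta^{-\gamma}$ for $0<\delta\le1$, where $\gamma>0$ and $\gamma\ne2$. The feature space is arbitrary.

(H). (*Hölder*) $\mathcal G$ is the ball of radius $L$ in the $\beta$-Hölder space on $[0,1]^k$. In this case we put $\gamma=k/\beta$.

Condition (E) is a supremum-norm counterpart of the entropy condition on the score model in [1]. Put
$$\tau=\frac1{q-1},\qquad m=a^2n,$$
and define $u_*$ and $N_*$ as follows.

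| Case | $u_*$ | $N_*$ |
|---|---|---|
| (E), $\gamma<2$ | $0$ | $n^{1+\tau}$ |
| (E), $\gamma>2$ | $\min\{m^{-\frac1{2+2\tau}},\ m^{-\frac1\gamma},\ N^{-\frac1{2+2\tau+\gamma}}\}$ | $n^{1+\tau}+m^{1+\tau+\gamma/2}$ |
| (H) | $\min\{m^{-\frac1{2+2\tau}},\ (mN)^{-\frac1{2+2\tau+\gamma}}\}$ | $n^{1+\tau}+m^{\tau+\gamma/2}$ |

**Theorem 3.3 (Minimax rate for $\theta_{\rm PO}$).** Let
$$\mathfrak r=n^{-1/2}+N^{-\frac1{2+2\tau}}+a\,u_*.$$

(i). Under Assumptions 3.1 and 3.2, there is a procedure with $\mathbb E\|\hat\theta-\theta_{\rm PO}\|^2\le C^2\mathfrak r^2$. Hence $\mathcal B(\hat\theta,C\mathfrak r/\sqrt\alpha)$ covers $\theta_{\rm PO}$ with probability at least $1-\alpha$.

(ii). In each case and for all $n,N,a$, there are $\ell$, $f$ and $\mathcal G$, all known to the procedure, with the following property. Every estimator has error at least $c\mathfrak r$ with probability at least $1/4$ under some map $\mathcal D$ satisfying the assumptions. The same lower bound holds for the diameter of any region with uniform coverage $0.9$.

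**Corollary 3.4 (Root-$n$ threshold).** The minimax rate is $O(n^{-1/2})$ if and only if $N_*=O(N)$.

The first term of $\mathfrak r$ is the noise in the labels. The second is the cost of differentiating the response when the outcome mechanism is known. The third comes from fine structure shared by the response and the annotator's error.

**Proposition 3.5 (Direct effects).** Let $K$ depend on $\theta$, and require the joint ratio $d\mathcal D(\theta)/d\mathcal D(0)$ to satisfy the bounds in Assumption 3.1(b). Then the minimax rate is $n^{-1/(2+2\tau)}$ for every $N\ge n$ and every $a\in[n^{-1/2},1]$.

## 4 Prediction-Powered Inference for the Performative Optimum

### 4.1 Estimation of $\nabla\mathrm{PR}(\theta)$

**Policy perturbation.** Fix $\theta\in\mathcal B(0,2)$, a resolution $u\in(0,1]$ and $\eta\in(0,1/2]$. Put $h=u^\tau$, so that $h^{q-1}=u$.

Let $U=0$ with probability $1-\eta$. Otherwise let $U$ be uniform on the points $(l/q)e_j$, where $1\le l<q$ and $1\le j\le d$. An individual receives the policy $\theta+hU$.

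Choose $c_0,\dots,c_{q-1}$ so that $\sum_lc_lP(l/q)=P'(0)$ for every polynomial $P$ of degree less than $q$. Define
$$Z=\frac{\mathbf 1\{U=0\}}{1-\eta},\qquad A^{(j)}=\frac1h\sum_{l=0}^{q-1}c_l\,\frac{\mathbf 1\{U=(l/q)e_j\}}{\mathbb P(U=(l/q)e_j)}.$$
The features have density $\bar p=\mathbb E\,p_{\theta+hU}$ with respect to $P_0$. Put $\bar s_j=\partial_jp_\theta/\bar p$. Bayes' rule and Taylor's theorem give
$$|A^{(j)}|\lesssim\frac1{\eta h},\qquad \sup_x\big|\mathbb E[A^{(j)}\mid X=x]-\bar s_j(x)\big|\lesssim u.\tag{2}$$

The function $\bar s_j$ belongs to a known class $\mathcal S$. It consists of the ratios $g/\sum_lw_lg_l$, where the $w_l$ are the design probabilities, $g,g_l\in\mathcal G$, $|g|\le L$ and $1/L\le g_l\le L$.

This ratio is Lipschitz in a bounded number of arguments. So under (E), $\mathcal S$ has $\delta$-nets $\mathcal S_\delta\subset\mathcal S$ with $\log|\mathcal S_\delta|\lesssim\delta^{-\gamma}$. Under (H), $\mathcal S$ lies in a $\beta$-Hölder ball of constant radius and has such nets by [24, Theorem 2.7.1].

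**The rectifier.** Draw $M$ individuals independently in this way. Survey individual $i$ if $R_i=1$, where the $R_i$ are independent Bernoulli($\pi$) variables. Put
$$\nu=\pi M,\qquad r_i=r(X_i,Y_i;\theta),\qquad B_i=R_ir_i/\pi.$$
Fix $j$ and suppress it. We identify a function with its values on the sample, and use the inner product $\langle w,w'\rangle=M^{-1}\sum_iw_iw_i'$ with norm $\|\cdot\|_M$.

An oracle that knew $\bar s$ would use $\langle\bar s,B\rangle$. This statistic has mean $\int\bar r\,\partial_jp_\theta\,dP_0$ and variance $O(1/\nu)$, with no factor $h^{-2}$. We consider four substitutes $T$.

- *Direct.* $T=\langle A,B\rangle$. This is ordinary PPI applied to a finite difference.
- *Projection*, under (H). $T=\langle\Pi A,B\rangle$. Here $\Pi$ is the empirical orthogonal projection onto piecewise polynomials of degree $\lceil\beta\rceil-1$ on a grid of $\lceil u^{-1/\beta}\rceil^k$ equal cubes.
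- *Matching.* $T=\langle\hat s_u,B\rangle$, where $\hat s_\delta$ minimizes $\|g\|_M^2-2\langle A,g\rangle$ over $g\in\mathcal S_\delta$. This is a version of the score matching in [1].
- *Calibration.* $T=\langle A,\hat b\rangle$, where $\hat b$ is the least-norm minimizer in
$$\Lambda=\min_{w\in\mathbb R^M}\Big\{\max_{g\in\mathcal S_u}|\langle g,B-w\rangle|+u\|w\|_M\Big\}.\tag{3}$$

Calibration never estimates the score. It spreads the surveyed residuals over all $M$ individuals while nearly preserving their correlation with every candidate score. None of the four methods needs cross-fitting, because mediation makes $A$ and $B$ independent given the features.

**Proposition 4.1.** Put
$$\sigma=\frac1{\eta h\sqrt M},\qquad \bar a=a+\nu^{-1/2},\qquad I(u)=\int_0^1\max(\delta,u)^{-\gamma/2}\,d\delta.$$
Under Assumptions 3.1 and 3.2,
$$\big\|T-\langle\bar s,B\rangle\big\|_{L^2}\lesssim
\begin{cases}
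\bar a(u+\sigma)+(\eta h)^{-1}\nu^{-1/2}&\text{(direct)},\\
\bar a(u+\sigma)+\sigma u^{-\gamma/2}\nu^{-1/2}&\text{(projection)},\\
\bar a\,(u+\sigma u^{-\gamma/2})&\text{(matching)},\\
(1+\sigma/u)\big(\bar au+I(u)\nu^{-1/2}\big)&\text{(calibration)}.
\end{cases}$$

**The gradient estimator.** Take an independent unlabeled batch of size $M$, with $\eta=1/2$ and resolution $u_0=N^{-1/(2+2\tau)}$. Mark its variables with primes, and define
$$\hat\Gamma_j(\theta)=\frac1M\sum_i\Big[Z_i'\,\partial_jf(X_i';\theta)+A_i'^{(j)}f(X_i';\theta)\Big]+\Big\{\frac1\nu\sum_iR_iZ_i\,\partial_jr_i+T_j\Big\}.\tag{4}$$
The estimator in Theorem 3.3(i) is a coarse grid search followed by projected gradient descent with (4).

### 4.2 Central Limit Theorem for $\theta_{\rm PO}$

Suppose $N/N_*\to\infty$, and put $\lambda=\log\min\{n,N/N_*\}$.

1. Compute a pilot $\tilde\theta$ as in Theorem 3.3(i), using a fraction $1/\lambda$ of each budget.
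2. Use $\lfloor n/\lambda\rfloor$ new labels to estimate $\nabla^2\mathrm{PR}(\tilde\theta)$ by second differences of average losses, with step $n^{-1/6}$. Call the result $\hat H$.
3. Compute (4) at $\tilde\theta$ with $M=\lfloor N/4\rfloor$, $\eta=1/\lambda$ and $\nu=(1-3/\lambda)n$. Multiply the term in braces by $\nu/n_R$, where $n_R=\sum_iR_i$.
4. Return $\hat\theta=\tilde\theta-\hat H^{-1}\hat\Gamma(\tilde\theta)$.

In step 3, use calibration with $u=1/(\lambda\sqrt n)$ under (E) with $\gamma<2$. Otherwise take $u=1/(\lambda\sqrt m)$, and use matching under (E) and projection under (H).

Let $\hat V$ be the sample covariance of $\nabla r_i+r_i\hat s_{1/\lambda}(X_i)$ over the individuals surveyed in step 3, with the score fitted coordinatewise. Put $\hat\Sigma=\hat H^{-1}\hat V\hat H^{-1}$.

**Theorem 4.2 (Central limit theorem).** Let $q\ge3$. With all quantities evaluated at $\theta_{\rm PO}$, define
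$$H=\nabla^2\mathrm{PR},\qquad V=\mathrm{Cov}_{\mathcal D(\theta_{\rm PO})}(\nabla r+r\,s_{\theta_{\rm PO}}),\qquad\Sigma=H^{-1}VH^{-1}.$$
Consider any sequence of problems satisfying Assumptions 3.1 and 3.2 and $V\succeq I_d/L$. If $n\to\infty$ and $N/N_*\to\infty$, then $\hat\Sigma-\Sigma\xrightarrow{P}0$ and
$$\hat\Sigma^{-1/2}\sqrt n\,(\hat\theta-\theta_{\rm PO})\xrightarrow{D}\mathcal N(0,I_d).$$
Thus the coverage of $\{\theta:n(\hat\theta-\theta)^\top\hat\Sigma^{-1}(\hat\theta-\theta)\le\chi^2_{d,1-\alpha}\}$ tends to $1-\alpha$ uniformly.

If $\bar r=0$, then $\Sigma$ is the efficiency bound for an oracle that knows $\theta\mapsto P_\theta$ and receives $n$ labeled draws from $\mathcal D(\theta_{\rm PO})$.

## 5 Conclusion

When a policy acts through logged variables, its optimum admits root-$n$ inference in the number of labels, without a parametric model of the response. We have determined how much unlabeled data this takes, and the best rate when less is available.

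Our procedures use the class parameters, and those based on nets need not be computationally efficient. We have not treated growing policy dimension, the boundary $\gamma=2$ in (E), or surveys that select an individual after seeing that individual's features.

## Appendix A. Theoretical Details

### A.1 Details of Section 4.1: Proof of Proposition 4.1

Write $X=(X_1,\dots,X_M)$, $\mu=\mathbb E[A\mid X]$ and $b=\mathbb E[B\mid X]$. Then $b_i=\bar r(X_i;\theta)$. By mediation, $A$ and $B$ are independent given $X$, and each has conditionally independent entries. Moreover,
$$\mathrm{Var}(B_i\mid X)\lesssim1/\pi,\qquad\mathbb E\|b\|_M^2\lesssim a^2,\qquad\|\mu-\bar s\|_M\lesssim u.$$

If $w$ is independent of $B$ given $X$, a bias–variance decomposition gives
$$\mathbb E[\langle w,B\rangle^2\mid X,w]\lesssim\|w\|_M^2\big(\|b\|_M^2+1/\nu\big).\tag{5}$$
If $w$ is independent of $A$ given $X$, then (2) gives
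$$\mathbb E[\langle A-\mu,w\rangle^2\mid X,w]\lesssim\sigma^2\|w\|_M^2.\tag{6}$$

**Direct and projection estimators.** The direct estimator is the case $\Pi=I_M$. In both cases,
$$T-\langle\bar s,B\rangle=\langle A-\mu,\Pi B\rangle+\langle\Pi\mu-\bar s,B\rangle.$$
We have $\|\Pi\mu-\bar s\|_M\lesssim u$. For the projection estimator, this holds because the piecewise Taylor polynomial of $\bar s$ has uniform error $O(u)$. By (5), the second term is $O(\bar au)$ in $L^2$.

For the first term, use (6) and
$$\mathbb E\|\Pi B\|_M^2\lesssim a^2+\mathbb E\,\mathrm{rank}(\Pi)/\nu.$$
The rank is $M$ for the direct estimator and $O(u^{-\gamma})$ for the projection estimator. This proves the first two bounds.

**Matching estimator.** Let $\delta\in[u,1]$, and choose $g\in\mathcal S_\delta$ within $\delta$ of $\bar s$. The definition of $\hat s_\delta$ gives
$$\|\hat s_\delta-\mu\|_M^2\le\|g-\mu\|_M^2+2\xi\|\hat s_\delta-g\|_M,\qquad
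\xi=\max_{g'\in\mathcal S_\delta}\frac{|\langle A-\mu,g'-g\rangle|}{\|g'-g\|_M},$$
with $0/0=0$. Hoeffding's inequality and a union bound give $\mathbb E[\xi^2\mid X]\lesssim\sigma^2\delta^{-\gamma}$. Therefore
$$\mathbb E\big[\|\hat s_\delta-\bar s\|_M^2\mid X\big]\lesssim\delta^2+\sigma^2\delta^{-\gamma}.\tag{7}$$
The vector $w=\hat s_u-\bar s$ depends only on $(X,A)$, so (5) proves the third bound.

**Calibration estimator.** Choose $g\in\mathcal S_u$ within $u$ of $\bar s$. Then
$$T-\langle\bar s,B\rangle=\langle A-\mu,\hat b\rangle+\langle\mu-g,\hat b\rangle+\langle g,\hat b-B\rangle+\langle g-\bar s,B\rangle.$$
The vector $\hat b$ depends only on $(X,B)$. By (3), $\|\hat b\|_M\le\Lambda/u$ and $|\langle g,\hat b-B\rangle|\le\Lambda$. Apply (6) to the first term, Cauchy–Schwarz to the second and (5) to the fourth. This gives
$$\|T-\langle\bar s,B\rangle\|_{L^2}\lesssim(1+\sigma/u)\|\Lambda\|_{L^2}+\bar au.\tag{8}$$

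To bound $\Lambda$, let $\mathcal W\subset\mathbb R^M$ be a finite set determined by $X$. Suppose its members have supremum norm at most $\rho$, and $\mathsf N(\delta,\mathcal W)\le\mathsf N_0(\delta)$ for a deterministic $\mathsf N_0$.

Symmetrize the process $\langle w,B-b\rangle$ conditionally on $X$. Given $(X,B)$, the resulting Rademacher process has sub-Gaussian increments with parameter $\|w-w'\|_\infty\|B-b\|_M/\sqrt M$. Since $\mathbb E\|B-b\|_M^2\lesssim1/\pi$, Dudley's entropy bound [24, Section 2.2] gives
$$\Big\|\max_{w\in\mathcal W}|\langle w,B-b\rangle|\Big\|_{L^2}\lesssim\nu^{-1/2}\int_0^\rho\sqrt{\log(2\mathsf N_0(\delta))}\,d\delta.\tag{9}$$
For $\mathcal W=\mathcal S_u$, the integral is $O(I(u))$. Taking $w=b$ in (3) shows that $\|\Lambda\|_{L^2}\lesssim I(u)\nu^{-1/2}+au$. Together with (8), this proves the last bound. ∎

### A.2 Details of Section 3: Upper Bounds

**Step 1: The gradient error.** By (2), the first sum in (4) estimates $\partial_j\int f(x;\theta)p_\theta(x)\,dP_0$ with $L^2$ error $O(u_0+u_0^{-\tau}M^{-1/2})$.

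If $T_j$ is replaced by $\langle\bar s_j,B\rangle$, the term in braces is unbiased for $\partial_j\int\bar r(x;\theta)p_\theta(x)\,dP_0$ and has variance $O(1/\nu)$. These two derivatives sum to $\partial_j\mathrm{PR}(\theta)$. Hence
$$\|\hat\Gamma_j-\partial_j\mathrm{PR}\|_{L^2}\lesssim u_0+u_0^{-\tau}M^{-1/2}+\nu^{-1/2}+\|T_j-\langle\bar s_j,B\rangle\|_{L^2}.\tag{10}$$

Take $\eta=1/2$ and $\pi=n/N$, and first evaluate the bounds at $M=N$. Then $\nu=n$ and $\bar a\le2a$. Set $u=\max(u_0,u_1)$, where $u_1$ is given below.

| Estimator | $u_1$ | Identity used |
|---|---|---|
| Direct | $m^{-1/(2+2\tau)}$ | $u_1^{-\tau}n^{-1/2}=au_1$ |
| Projection | $(mN)^{-1/(2+2\tau+\gamma)}$ | $u_1^{-\tau-\gamma/2}(nN)^{-1/2}=au_1$ |
| Matching | $N^{-1/(2+2\tau+\gamma)}$ | $u_1^{-\tau-\gamma/2}N^{-1/2}=u_1$ |
| Calibration, $\gamma>2$ | $m^{-1/\gamma}$ | $u_1^{1-\gamma/2}n^{-1/2}=au_1$ |
| Calibration, $\gamma<2$ | $0$ | none |

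We have $\sigma\lesssim u_0\le u$. Also $I(u)\lesssim1$ for $\gamma<2$, and $I(u)\lesssim u^{1-\gamma/2}$ for $\gamma>2$. In every row, Proposition 4.1 therefore bounds (10) by a constant times $n^{-1/2}+u_0+au_1$. Choose the row with $u_1=u_*$.

Now keep $u,u_0,\eta,\pi$ fixed and use $M=\lceil\kappa N\rceil$, where $0<\kappa\le1$. Each of $\sigma$, $\bar a$ and $\nu^{-1/2}$ grows by a factor of at most $\kappa^{-1/2}$. No term of the bounds contains more than two such factors. Thus, uniformly in $\theta\in\mathcal B(0,2)$,
$$\|\hat\Gamma(\theta)-\nabla\mathrm{PR}(\theta)\|_{L^2}\lesssim\mathfrak r/\kappa.\tag{11}$$

**Step 2: Localization.** Divide $\lfloor n/4\rfloor$ labeled individuals evenly among the points of a sufficiently fine, constant-size net of $\mathcal B(0,1)$. Let $\theta^{(0)}$ be the point with the smallest average loss.

By Hoeffding's inequality, its excess risk is at most $1/(8L^3)$, except with probability $Ce^{-cn}$. Assumption 3.1(c) then gives $\|\theta^{(0)}-\theta_{\rm PO}\|\le1/(2L)$. On this event, the ball $\mathcal K=\mathcal B(\theta^{(0)},1/(2L))$ contains $\theta_{\rm PO}$, and $I_d/L\preceq\nabla^2\mathrm{PR}\preceq C_0I_d$ on $\mathcal K$ for a constant $C_0\ge1$.

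**Step 3: Descent.** Put $\rho=1-1/(LC_0)$ and $J=\lceil\log n/\log(1/\rho)\rceil$. Run $J$ steps of
$$\theta^{(t+1)}=\mathrm{proj}_{\mathcal K}\big(\theta^{(t)}-\hat\Gamma(\theta^{(t)})/C_0\big),$$
using fresh data at each step. For the step followed by $i$ further steps, use $\kappa_i=c_1\rho^{i/2}$.

The noiseless update is a $\rho$-contraction of $\mathcal K$ that fixes $\theta_{\rm PO}$. Conditionally on successful localization, (11) gives
$$\|\theta^{(J)}-\theta_{\rm PO}\|_{L^2}\lesssim\rho^J+\sum_{i<J}\rho^i\mathfrak r/\kappa_i\lesssim\mathfrak r.$$

For small $c_1$ and large $n$, we have $\sum_i\lceil\kappa_iN\rceil\le N/4$. The descent then uses at most $N/2$ individuals and, in expectation, at most $n/4$ labels. If the label budget would be exceeded, stop and return $0$. By Chernoff's inequality this has probability at most $e^{-cn}$. Both failure events contribute $O(1/n)$ to the mean squared error. This proves Theorem 3.3(i). ∎

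If both budgets are divided by some $\lambda\in[1,\log n]$, the same argument with $\kappa_i/\lambda$ gives error $O(\lambda\mathfrak r)$.

**Upper bound in Proposition 3.5.** Use only labeled individuals, treat the whole pair $z$ as the feature, and take $f=\ell$. The term in braces in (4) vanishes. The argument above with $N=n$ gives the rate $n^{-1/(2+2\tau)}$. ∎

### A.3 Details of Section 3: Lower Bounds

For each term of $\mathfrak r$, we construct two priors on distribution maps, indexed by $v=\pm1$. Under each prior the optimum is deterministic. The two optima differ by a constant times the term in question, and the two laws of the data are within $1/2$ in total variation.

This suffices for Theorem 3.3(ii). Any test errs with probability at least $1/4$ under one of the priors. A region with uniform coverage $0.9$ contains both optima with probability at least $0.3$ under either prior. We apply these facts to the largest of the three terms.

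**Step 1: A common construction.** Let $P_0$ be uniform on $[0,1]^k$, taking $k=1$ under (E). Let $y\in\{-1,1\}$ and
$$\ell(x,y;\theta)=\tfrac12\|\theta\|^2+y.$$
Unless stated otherwise, $f=\frac12\|\theta\|^2$.

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^k$. Require that $|\varphi|\le1$ and that $\varphi$ be odd under reflection through the center of the cube. Put $c_\varphi=\int\varphi^2$.

Partition the cube into $D$ equal subcubes, and let $\varphi_i$ be the rescaled copy of $\varphi$ on the $i$th one. For $\omega\in\{-1,1\}^D$, put $\Phi_\omega=\sum_i\omega_i\varphi_i$. Then $\int\Phi_\omega=0$ and $\int\Phi_\omega^2=c_\varphi$.

For $u\in(0,1]$, $h=u^\tau$ and a small constant $c$, define
$$\chi(\theta)=cuh\sin(\theta_1/h),\qquad\varepsilon=cuh=cu^{1+\tau}.$$
For $0\le j\le q$, the $j$th derivative of $\chi$ is bounded by $ch^{q-j}\le c$.

Every instance below has
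$$\mathrm{PR}(\theta)=\tfrac12\|\theta\|^2+v\zeta\chi(\theta)\quad\text{for some }\zeta\in(0,1].$$
For $c\le1/2$, this function is $\frac12$-strongly convex. Its minimizer lies on the first axis and satisfies $\theta_1=-v\zeta cu\cos(\theta_1/h)$. Since $u\le h$, we get $|\theta_1/h|\le1/2$. Thus Assumption 3.1(c) holds, and the two optima are at least $c\zeta u$ apart.

It remains to arrange Assumption 3.2. Under (H), it holds for small $c$ whenever $D\le\lceil u^{-1/\beta}\rceil^k$.

Under (E), suppose that only $W$ sign vectors are used, where $\log W\le13u^{-\gamma}$. Let $\mathcal G$ consist of the functions $t\Phi_\omega$ and $1+t\Phi_\omega$, for these $\omega$ and $|t|\le cu$. If $\delta\ge cu$, two balls cover $\mathcal G$. If $\delta<cu$, then for small $c$,
$$\log\mathsf N(\delta,\mathcal G)\le\log4+\log W+\log(cu/\delta)\le\log4+(13+1/\gamma)c^\gamma\delta^{-\gamma}\le L\delta^{-\gamma}.\tag{12}$$

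**Step 2: Two-point bounds.** Take $D=1$. In each of the following constructions, the chain rule bounds the Kullback–Leibler divergence between the two adaptive experiments by $O(c^2)$. Pinsker's inequality then gives total variation at most $1/2$.

- *The term $n^{-1/2}$.* Take $u=1$, $p_\theta=1+\chi(\theta)\varphi$ and $\mathbb E[Y\mid x]=vcn^{-1/2}\varphi(x)$. Each label contributes $O(c^2/n)$, and features contribute nothing. Here $\zeta=cc_\varphi n^{-1/2}$.
- *The term $u_0$.* Take $u=u_0$, $p_\theta=1+v\chi(\theta)\varphi$ and $\mathbb E[Y\mid x]=\varphi(x)$. Use the perfect annotator $f=\frac12\|\theta\|^2+\varphi(x)$. Each individual contributes $O(\varepsilon^2)=O(c^2/N)$. Here $\zeta=c_\varphi$.
- *Direct effects.* Take $u=n^{-1/(2+2\tau)}$, $p_\theta=1$ and $\mathbb E[Y\mid x,\theta]=v\chi(\theta)$. The annotator's error is at most $\varepsilon=cn^{-1/2}$. Each label contributes $O(c^2/n)$, and $\zeta=1$.

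The last construction completes the proof of Proposition 3.5.

**Step 3: Removing adaptivity.** For the term $au_*$, take $u=u_*>0$ and
$$p_\theta=1+\chi(\theta)\Phi_\omega,\qquad\mathbb E[Y\mid x]=va\,\Phi_\omega(x).$$
Here $\zeta=ac_\varphi$ for every $\omega$. As a reference law, take $x$ uniform and $y$ an independent fair sign. A draw from $\mathcal D(\theta)$ has density
$$\big(1+\chi(\theta)\Phi_\omega(x)\big)\big(1+vay\,\Phi_\omega(x)\big).\tag{13}$$

Suppose we have a draw from (13) with $\chi(\theta)$ replaced by $\varepsilon$. Reflect $x$ through the center of its subcube and change the sign of $y$. This replaces $\varepsilon$ by $-\varepsilon$ and preserves the second factor. Doing so with probability $(1-\chi(\theta)/\varepsilon)/2$ produces an exact draw from (13).

This operation does not use $v$ or $\omega$, and it also works when $y$ is hidden. Every adaptive procedure can therefore be simulated from the *fixed experiment*, which consists of $n$ labeled and $N$ unlabeled independent draws with $\chi=\varepsilon$.

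**Step 4: Comparing the mixtures.** Let $\omega$ be uniform. Replace the two sample sizes by independent Poisson variables with means $2n$ and $2N$. With probability at least $1/2$, independently of $(v,\omega)$, the new samples contain the fixed experiment. The total variation distance in the fixed experiment is therefore at most twice that in the Poisson experiment.

In the Poisson experiment, the subcubes are independent under each mixture. Within subcube $j$, put
$$F_\pm=\prod_{\text{all }i}\big(1\pm\varepsilon\varphi_j(x_i)\big),\qquad G_\pm=\prod_{\text{labeled }i}\big(1\pm ay_i\varphi_j(x_i)\big).$$
The two mixture densities are $Q_v=(F_+G_v+F_-G_{-v})/2$. Their sum and difference both factor:
$$Q_+\pm Q_-=\tfrac12(F_+\pm F_-)(G_+\pm G_-).$$
For $s,t\ge0$, we have $(\sqrt s-\sqrt t)^2\le(s-t)^2/(s+t)\le2(\sqrt s-\sqrt t)^2$, with $0/0=0$. It follows that
$$\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le2\big(\sqrt{F_+}-\sqrt{F_-}\big)^2\big(\sqrt{G_+}-\sqrt{G_-}\big)^2.$$

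Let $n_j$ be the number of labeled points in the subcube, and $N_j$ the total number of points. We use subadditivity of the squared Hellinger distance twice, under the reference law. Given all positions, the factor involving $G_\pm$ has expectation at most $2a^2n_j$. Given the counts, the factor involving $F_\pm$ has expectation at most $2\varepsilon^2N_j$. Finally,
$$\mathbb E[n_jN_j]=\frac{2n}D\Big(1+\frac{2n+2N}D\Big).$$
Summing over subcubes, the squared Hellinger distance between the two mixtures is at most
$$16a^2\varepsilon^2n\,(1+4N/D)=16c^2\,mu^{2+2\tau}(1+4N/D).\tag{14}$$

**Step 5: Hölder classes.** Take $D=\lceil u^{-1/\beta}\rceil^k\ge u^{-\gamma}$. The definition of $u_*$ gives $mu^{2+2\tau}\le1$ and $mNu^{2+2\tau+\gamma}\le1$. Hence (14) is at most $80c^2$. The total variation distance in the fixed experiment is at most $2\sqrt{80}\,c$, which is below $1/4$ for small $c$.

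**Step 6: Entropy classes with $\gamma>2$.** Take $D=N$. Since $mu^{2+2\tau}\le1$, (14) again puts the two mixtures within $1/4$. We now reduce the number of sign vectors so that (12) applies.

Let $\mathcal L_{v,\omega}$ be the likelihood ratio of the fixed experiment with respect to the reference law. The definition of $u_*$ gives $na^2\le u^{-\gamma}$ and $N\varepsilon^2\le u^{-\gamma}$. Therefore
$$\mathbb E_{\rm ref}\,\mathcal L_{v,\omega}^2\le(1+\varepsilon^2)^{n+N}(1+a^2)^n\le e^{3u^{-\gamma}}.$$
Draw $W=\lceil10^4e^{3u^{-\gamma}}\rceil$ independent uniform sign vectors $\omega^1,\dots,\omega^W$. For each $v$, Cauchy–Schwarz gives
$$\mathbb E\,\mathbb E_{\rm ref}\Big|\frac1W\sum_{i=1}^W\mathcal L_{v,\omega^i}-\mathbb E_\omega\mathcal L_{v,\omega}\Big|\le\big(e^{3u^{-\gamma}}/W\big)^{1/2}\le0.01.$$
Some realization thus changes the two mixtures by at most $0.01$ in total variation, summed over $v$. The reduced mixtures are within $1/2$ of each other. Since $\log W\le13u^{-\gamma}$, (12) verifies (E). This proves Theorem 3.3(ii). ∎

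**Proof of Corollary 3.4.** We have
$$\sqrt n\,\mathfrak r=1+\big(n^{1+\tau}/N\big)^{1/(2+2\tau)}+\sqrt m\,u_*.$$
The middle term is bounded exactly when $N\gtrsim n^{1+\tau}$. This settles the case $u_*=0$.

In the other cases, pass to subsequences. If $m$ is bounded, so is the last term, and the second summand of $N_*$ imposes no condition. If $m\to\infty$, only the entry of $u_*$ that involves $N$ can be $O(m^{-1/2})$. This happens exactly when $N\gtrsim m^{1+\tau+\gamma/2}$ under (E), and when $N\gtrsim m^{\tau+\gamma/2}$ under (H). ∎

### A.4 Details of Section 4.2: Proof of Theorem 4.2

We have $\lambda\to\infty$, and every fixed power of $\lambda$ is negligible compared with any positive power of $n$ or of $N/N_*$. Also $n_R=\nu+O_P(\sqrt n)$, so the label budget is respected with probability tending to one. If it would be exceeded, or if a required inverse does not exist, the procedure returns an arbitrary value.

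**Step 1: The rectifier is equivalent to the oracle.** We show that, uniformly in $\tilde\theta$,
$$\|T-\langle\bar s,B\rangle\|_{L^2}=o(n^{-1/2}).\tag{15}$$

For projection and matching, $\sigma\lesssim\lambda^{1+\tau}(m^\tau/N)^{1/2}$. After multiplication by $\sqrt n$, the bounds of Proposition 4.1 are at most a constant times
$$\frac1\lambda+\lambda^C\Big(\frac{m^{1+\tau}+m^{\tau+\gamma/2}}N\Big)^{1/2}\qquad\text{and}\qquad\frac1\lambda+\lambda^C\Big(\frac{m^{1+\tau+\gamma/2}}N\Big)^{1/2},$$
respectively. Each tends to zero in the case where it is used, since $m\le n$.

For calibration, $\sigma/u\lesssim\lambda^{2+\tau}(n^{1+\tau}/N)^{1/2}\to0$ and $u=o(n^{-1/2})$. By (8), it suffices to prove $\|\Lambda\|_{L^2}=o(n^{-1/2})$.

Fix $\delta\in(0,1)$. Partition the feature space according to the values of the members of $\mathcal S_\delta$, rounded down to multiples of $\delta$. There are at most $C(\delta)$ cells, and every $g\in\mathcal S$ oscillates by at most $3\delta$ on each cell.

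Let $\Pi_\delta$ be the orthogonal projection that averages a sample vector within cells. In (3), take $w=b+\Pi_\delta(B-b)$. Then
$$\langle g,B-w\rangle=\langle(I_M-\Pi_\delta)g,B-b\rangle,\qquad\mathbb E\|w\|_M^2\lesssim1+C(\delta)/\nu.$$
The vectors $(I_M-\Pi_\delta)g$ have supremum norm at most $3\delta$, and $I_M-\Pi_\delta$ is $2$-Lipschitz in that norm. By (9),
$$\limsup_n\sqrt n\,\|\Lambda\|_{L^2}\lesssim\delta^{1-\gamma/2}.$$
Since $\gamma<2$, letting $\delta\to0$ proves (15).

**Step 2: Normality of the gradient estimator.** The first sum in (4) has error $O_P(u_0)=o_P(n^{-1/2})$. Put
$$\psi_i=Z_i\nabla r_i+r_i\,\bar s(X_i),$$
where $\bar s=(\bar s_1,\dots,\bar s_d)$. By (15) and Step 1 of Section A.2,
$$\hat\Gamma(\tilde\theta)-\nabla\mathrm{PR}(\tilde\theta)=\frac1{n_R}\sum_{i:R_i=1}\big(\psi_i-\mathbb E[\psi_i\mid\tilde\theta]\big)+o_P(n^{-1/2}).$$
Given $\tilde\theta$ and the $R_i$, the summands are independent, identically distributed and uniformly bounded.

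By Section A.2, $\tilde\theta-\theta_{\rm PO}=O_P(\lambda n^{-1/2})$. Moreover, $\mathbb P(U\ne0)=\eta\to0$ and $\bar s=s_{\tilde\theta}+O(\eta)$ uniformly. The functions $p_\theta$, $s_\theta$, $r$ and $\nabla r$ are uniformly Lipschitz in $\theta$. Hence $\mathrm{Cov}(\psi_i\mid\tilde\theta)-V\xrightarrow{P}0$. Since $n_R/n\xrightarrow{P}1$, the Lindeberg theorem gives
$$V^{-1/2}\sqrt n\,\big(\hat\Gamma(\tilde\theta)-\nabla\mathrm{PR}(\tilde\theta)\big)\xrightarrow{D}\mathcal N(0,I_d).\tag{16}$$

**Step 3: The Newton step.** Since $q\ge3$, the third derivatives of $\mathrm{PR}$ are bounded. The second differences have bias $O(n^{-1/6})$ and standard deviation $O(\sqrt\lambda\,n^{-1/6})$. Thus $\hat H-H=O_P(\sqrt\lambda\,n^{-1/6})$. Expanding $\nabla\mathrm{PR}$ at $\theta_{\rm PO}$ gives
$$\hat\theta-\theta_{\rm PO}=-\hat H^{-1}\big(\hat\Gamma(\tilde\theta)-\nabla\mathrm{PR}(\tilde\theta)\big)+O_P\big(\lambda^{3/2}n^{-2/3}+\lambda^2n^{-1}\big).\tag{17}$$
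The remainder is $o_P(n^{-1/2})$.

**Step 4: The covariance.** In all cases $u\le1/\lambda$ and $\sigma\lesssim\lambda^Cn^{-1/2}$. By (7), $\mathbb E\|\hat s_{1/\lambda}-\bar s\|_M^2\to0$ in each coordinate.

The $R_i$ are independent of the features and of the fitted score. The mean squared score error over surveyed individuals therefore also tends to zero in probability. In addition, $\mathbb E(Z_i-1)^2=O(\eta)$. So $\hat V$ differs by $o_P(1)$ from the sample covariance of the bounded vectors $\psi_i$, which is $V+o_P(1)$.

It follows that $\hat\Sigma-\Sigma\xrightarrow{P}0$. The eigenvalues of $H$ and $V$ are bounded above and away from zero. Slutsky's theorem, applied to (16) and (17) along subsequences on which these matrices converge, proves the limit law. Coverage is uniform because the sequence of problems was arbitrary.

**Step 5: Efficiency.** Fix a problem with $\bar r=0$. At $\theta_{\rm PO}$, put $\Psi=\nabla\ell+\ell s_{\theta_{\rm PO}}$ and $\phi=\Psi-\mathbb E[\Psi\mid X]$. Then $\phi=\nabla r+rs_{\theta_{\rm PO}}$, so $V=\mathbb E\,\phi\phi^\top$.

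Consider the oracle's submodel $K_t=(1+t^\top\phi)K$ for small $t\in\mathbb R^d$, with the feature response and the sampling policy held fixed. Its Fisher information at $t=0$ is $V$.

By (1), the gradient of the perturbed risk at the original optimum is $\mathbb E[\Psi\phi^\top]t=Vt$. Assumption 3.1(c) and the implicit function theorem give
$$\theta_{\rm PO}(t)=\theta_{\rm PO}-H^{-1}Vt+o(\|t\|).$$
The information bound for regular estimators in this submodel is therefore $H^{-1}VV^{-1}VH^{-1}=\Sigma$.

For any other bounded score $g$ with $\mathbb E[g\mid X]=0$, the same calculation gives the derivative $-H^{-1}\mathbb E[\phi g]$. Thus $-H^{-1}\phi$ is the efficient influence function in the oracle's full model, and its covariance is $\Sigma$. ∎
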